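# Prevalence from family sizes: a sharp threshold for respondent-driven sampling without degrees on sparse expanders with few short cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies a respondent-driven survey of a network with $N$ members in which nobody is interviewed twice and nobody reports a degree. The data are the family sizes of one wave: the number of recruits of each type brought in by each recruiter, in order of recruitment. We assume a uniformly chosen seed, a common coupon distribution, and uniform referral in successive, randomly ordered waves. The network is an expander with few short cycles, degrees above the coupon limit and a bounded degree moment of order greater than one. Types may be assigned arbitrarily. We construct estimators of population size and prevalence that are consistent when the survey size is $o(N)$ and of larger order than $N/\log N$. For a small fixed error $\Delta$, a survey of order $(N/\log N)\log(1/\Delta)$ suffices. This order is also necessary in the worst case over such networks, even if $N$ and the recipient of every coupon are revealed. Consistency holds in particular on Barabási–Albert networks whose attachment parameter exceeds the coupon limit, whatever epidemic produced the types.

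## 1. Introduction

Suppose that a survey spreads through a hidden population by referral, and that each participant has a type, such as an HIV status. The recruits of one participant form a family, described by a vector that counts its members of each type. Contador and Hanlon [1], extending Maki and McDunnough [2], model these vectors by a multi-type branching process and estimate prevalence from a sample of them. Their estimator uses no reported network degrees, which are known to be unreliable [3]. In their simulations it is nearly unbiased on an Erdős–Rényi network, but it overestimates prevalence on a Barabási–Albert network. This leaves open whether family sizes determine prevalence at all when degrees are heterogeneous and unobserved.

We show that they do, under the assumptions below and once the order of the families is recorded. We also find the required survey size up to a constant factor. The information comes from coupons that are lost because they reach someone who has already been surveyed.

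The standard prevalence estimators for respondent-driven sampling (RDS) [4] correct for unequal inclusion through reported degrees [5, 6]; see [7] for a current account. The order or timing of recruitment has been used to estimate population size and prevalence [8–10], again together with degrees, and under a successive sampling, counting process or random graph model. The closest results on sample size concern independent draws from an urn. Valiant and Valiant [11] found the $N/\log N$ scale for support size estimation. Wu and Yang [12] found the order $(N/\log N)\log(1/\Delta)$ for counting the colours in an urn of $N$ balls to within $\Delta N$. Those results use the multiplicity of each observed colour. Here multiplicities are unobserved, and the sample is a self-avoiding branching process on a fixed, unknown graph.

We now give the notation. The network is a multigraph with $N$ vertices. Vertex $v$ has degree $d_v$ and type $y_v\in\{1,\dots,l\}$, and $N_i$ vertices have type $i$. Each edge consists of two half-edges, and there are $D=\sum_v d_v$ half-edges in all. Vectors of type counts are in boldface, and $|\cdot|$ is their $L_1$ norm. Limits are taken along a sequence of networks with $N\to\infty$.

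Wave $0$ of the survey is a uniformly chosen seed. The members of wave $t$ act one after another, in uniformly random order. Each draws an independent copy of a random variable $\xi$ and sends coupons along $\xi$ distinct half-edges. These are chosen uniformly among its half-edges other than the *entry* half-edge, through which it was recruited. The seed is given a uniform entry half-edge. A coupon that reaches a vertex not yet recruited adds that vertex to wave $t+1$. Any other coupon is lost and unobserved.

**Assumption 1.** The law of $\xi$ is fixed and supported on $\{0,\dots,c\}$, and its mean satisfies $1<\rho<c$.

This law need not be known. Empty families are allowed, and independent non-use of coupons can be absorbed into $\xi$.

A non-backtracking walk from $v$ leaves along a uniform half-edge, and afterwards always leaves along a uniform half-edge other than the one it arrived on. Let $q_\ell(v)$ be the probability that it is at $v$ after $\ell$ steps, and put $Q_\ell=\sum_v q_\ell(v)$.

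**Assumption 2.** There are constants $\beta\in(0,1]$, $B$ and $\lambda<1$ such that:

- i) $d_v\ge c+1$ for all $v$, and $\sum_v d_v^{1+\beta}\le BN$.
- ii) Apart from a simple eigenvalue $1$, the spectrum of the simple random walk lies in $[-\lambda,\lambda]$.
- iii) $\max_{1\le\ell\le(\log N)^2}Q_\ell\le N^{o(1)}$.

Condition iii) says that short cycles are about as rare as in a random graph. Nothing is assumed about the types, so they may depend on degrees and on the types of neighbours in any way. No relation between $\rho$ and $\lambda$ is assumed either, so networks beyond Rohe's threshold $\rho\lambda^2=1$ [13] are allowed.

We observe the families produced by wave $n=n(N)$. Let $r$ be the size of that wave, and let $\boldsymbol Y_1,\dots,\boldsymbol Y_r\in\mathbb N^l$ be the family sizes of its members, in the order in which they act. The *recruitment curve* is
$$\boldsymbol F(s)=\sum_{j\le sr}\boldsymbol Y_j,\qquad 0\le s\le 1 .$$

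**Assumption 3.** $N/\log N\le\rho^n=o(N)$.

The expected number of people surveyed up to wave $n+1$ is $O(\rho^n)$, a vanishing fraction of the population.

Throughout, $\delta>0$ denotes a small constant depending only on $c,\rho,\beta,\lambda$, and $C$ denotes a constant independent of $N$. Both may change from line to line. Inequalities are asserted for large $N$, and "with high probability" means with probability tending to one.

Section 2 compares the survey with a branching process. Section 3 contains the main results on the recruitment curve, the estimator and the lower bound. Section 4 treats Barabási–Albert networks, and Section 5 discusses the results. Proofs are in Appendix A.

## 2. Lost coupons

### 2.1. A heuristic

Suppose that each half-edge independently receives a coupon from wave $n$ with probability $\varepsilon$, and ignore the earlier waves. Then $F_i(s)\approx N\Phi_i(\varepsilon s)$, where
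$$\Phi_i(x)=\frac1N\sum_{v:\,y_v=i}\bigl[1-(1-x)^{d_v}\bigr].$$
The slope of $\Phi_i$ at zero weights vertices by degree, whereas $\Phi_i(1)=N_i/N$. This suggests continuing the curve analytically from $[0,1]$ to the unknown point $1/\varepsilon$, where it becomes flat.

The difficulty is that the effects ignored here have relative size a power of $\varepsilon$, while the continuation can multiply errors by $e^{C/\varepsilon}$. We will show that $F_i$ is much closer to a different polynomial. That polynomial can be continued stably, and it stays near $N\Phi_i(\varepsilon s)$ all the way to $1/\varepsilon$.

### 2.2. The branching approximation

Define matrices indexed by half-edges. The permutation matrix $J$ exchanges the two halves of each edge. The matrix $A$ has entry $1/(d_v-1)$ for two distinct half-edges at the same vertex $v$, and zero otherwise. Then $P=AJ$ is the doubly stochastic transition matrix of the entry half-edge of a non-backtracking walk. Let $\Pi$ have all entries $1/D$, and put $H_t=\|P^t-\Pi\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

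**Lemma 1.** Under Assumptions 1 and 2, for all $t\ge1$ with $\rho^t\le N$,
$$\rho^tH_t\le D(\rho/c)^t+N^{1-\delta},\qquad \sum_{\ell=1}^{2t}\rho^{\ell/2}Q_\ell\le C\rho^t+N^{1-\delta}.$$

In the *free process*, every coupon creates a particle that reproduces independently, even at a vertex that has been visited before. Its generation sizes $Z_t$ form a Galton–Watson process with offspring law that of $\xi$. To recover the survey, run through each generation in random order and delete, with its descendants, every particle that arrives at a vertex already recruited. We call the deleted particles *ghosts*.

Let the row vector $\mu_t$ count the entry half-edges of generation $t$ of the free process. Set
$$k=\Bigl\lfloor\frac{\beta\log N}{16\log(c+1)}\Bigr\rfloor,\qquad n_0=n+1-k,\qquad \varepsilon=\frac{\rho^kZ_{n_0}}D .$$

**Lemma 2.** Under Assumptions 1–3:

- i) The expected number of ghosts in generation $t\le n+1$ is at most $C\rho^t(\rho^n/N)^{\beta/2}$.
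- ii) With high probability, all but $N^{1-\delta}$ half-edges $h$ satisfy
$$\bigl|\rho^j(\mu_{n_0}P^j)(h)-\varepsilon\rho^{j-k}\bigr|\le N^{-\delta}\qquad\text{for }1\le j\le k. \tag{1}$$

## 3. The recruitment curve and estimation

### 3.1. The limiting recruitment curve

**Theorem 1.** Let Assumptions 1–3 hold. On the event $\{r>0\}$, both $r/\rho^n$ and its reciprocal are bounded in probability, and $\varepsilon D/(\rho r)\to1$ in probability. If $\xi\ge1$ almost surely, then $\mathbb P(r>0)\to1$.

Moreover, there are random polynomials $f_1,\dots,f_l$ such that the following hold on $\{r>0\}$, outside an event of probability $o(1)$:

- i) $|F_i(s)-f_i(s)|\le N^{1-\delta}$ for all $s\in[0,1]$.
- ii) $|f_i(s)|\le2N$ for all complex $s$ with $|\varepsilon s-0.9|\le0.9$.
- iii) $|f_i(T)/N-\Phi_i(\varepsilon T)|\le CT\varepsilon^{1+\beta/4}$ for $1\le T\le5/(4\varepsilon)$.

A first consequence identifies what the moment estimator of [1] estimates. Draw $M$ individuals without replacement from wave $n+1$, or take the whole wave if it is smaller. Let $\boldsymbol X_j$ be the family size of the $j$th individual, and let $R_j\in\{1,\dots,r\}$ be the rank of its recruiter. Define $\boldsymbol U(s)$ as the sample average of
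$$\frac{\boldsymbol X_j}{|\boldsymbol X_j|}\,\mathbf 1\{R_j\le sr\}.$$
The estimator of [1] is $\boldsymbol U(1)$.

**Corollary 1.** Under Assumptions 1–3, if $M\to\infty$, then on $\{r>0\}$
$$U_i(1)-\frac1D\sum_{v:\,y_v=i}d_v\to0\quad\text{in probability.}$$

The asymptotic bias is therefore the population covariance of $d_v$ and $\mathbf 1\{y_v=i\}$, divided by the mean degree. Splitting the types by further features and adding up the resulting estimates leaves this bias unchanged.

### 3.2. Estimating population size and prevalence

For an integer $L\ge1$, a real $T\ge1$ and $j=1,\dots,L$, put
$$z_0=\frac1{4T},\qquad z_j=1+\frac jL,\qquad s_j=\frac1{z_j+3z_0}\in(0,1),$$
$$w_j=\frac{4z_0z_j}{(z_0+z_j)^2}\prod_{\substack{1\le i\le L\\ i\ne j}}\frac{(z_0-z_i)(z_j+z_i)}{(z_0+z_i)(z_j-z_i)} .$$
These weights come from classical interpolation with a Blaschke product. The loss of accuracy with $T$ in the next lemma has the same form as that found in [14] for completely monotone functions.

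**Lemma 3.** We have $\sum_j|w_j|\le22^L$. If $f$ is a polynomial with $|f|\le1$ on the disc $|s-R|\le R$, and $1\le T\le3R/2$, then
$$\Bigl|f(T)-\sum_{j=1}^Lw_jf(s_j)\Bigr|\le e^{-L/(5T)} .$$

Fix $\gamma>0$ and take $L=\lceil\gamma\log r\rceil$. Define
$$\widehat{\boldsymbol F}(T)=\sum_{j=1}^Lw_j\boldsymbol F(s_j),\qquad g(T)=\sum_{i=1}^l\widehat F_i(T),\qquad \eta(T)=\frac18\Bigl(e^{-L/(25T)}+\frac1{\log(eT)}\Bigr).$$
Let $\widehat T$ be the smallest integer $T\in[1,L]$ at which the continued curve is nearly flat, meaning that
$$g\bigl((1+\eta(T))\,T\bigr)\le\bigl(1+\eta(T)^2\bigr)\,g(T). \tag{2}$$
Put $\widehat T=L$ if there is no such integer. The estimators are
$$\widehat N_i=\widehat F_i(\widehat T),\qquad \widehat N=\sum_i\widehat N_i,\qquad \widehat p_i=\widehat N_i/\widehat N ,$$
with arbitrary values when these are undefined. They depend only on $\gamma$ and $\boldsymbol Y_1,\dots,\boldsymbol Y_r$.

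**Theorem 2.** Let Assumptions 1–3 hold. There is $\gamma_0>0$, depending only on $c,\rho,\beta,\lambda$, with the following property. For each $\gamma\in(0,\gamma_0]$ there are constants $C$ and $K_0$ such that, on the event $\{r\ge K_0N/\log N\}$,
$$\max_i\Bigl(\frac{|\widehat N_i-N_i|}N+\Bigl|\widehat p_i-\frac{N_i}N\Bigr|\Bigr)\le C\exp\Bigl(-\frac{r\log N}{CN}\Bigr)+o_{\mathbb P}(1).$$
The constants depend on the networks only through $l,\beta,B,\lambda$. In particular, if $\rho^n\log N/N\to\infty$, then $\widehat N/N\to1$ and $\widehat p_i-N_i/N\to0$ in probability on $\{r>0\}$.

For prevalence, a small family-size sample from the wave is enough. The estimator is then a version of the one in [1], reweighted by recruitment rank.

**Corollary 2.** Let Assumptions 1–3 hold, and let $M\ge N^\nu$ for some $\nu>0$. The conclusions of Theorem 2 about $\widehat p_i$ remain true when $\boldsymbol F$ is replaced by $\boldsymbol U$, with $\gamma_0$ depending also on $\nu$.

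### 3.3. A matching lower bound

The *full record* of a survey lists, in order, the sender and recipient of every coupon sent by waves $0,\dots,n$, together with their types. It includes the lost coupons.

**Theorem 3.** Let Assumption 1 hold. There is a random network which, with high probability, satisfies Assumption 2 with constants depending only on $c$, and which has the following property. For each $\alpha\in(0,1)$ there is $C$ such that, for every $K\ge1$, there are two random assignments $y^+$ and $y^-$ of two types for which:

- i) $N_1/N\to\frac12\pm\Delta$ in probability under $y^\pm$, where $\Delta\ge e^{-CK}$.
- ii) If $\rho^n\le KN/\log N$, the two laws of the full record are within total variation distance $\alpha+o(1)$.

Consequently, if $\rho^n\le KN/\log N$, then for every estimator of $N_1/N$ based on $N$ and the full record there is a deterministic sequence of typed networks, satisfying Assumption 2, on which its error is at least $\Delta/2$ with probability at least $(1-\alpha)/2-o(1)$.

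To combine Theorems 2 and 3, suppose that $\xi\ge1$, as in [1], and that $\rho^n=o(N)$. Take the constants of Assumption 2 weak enough to admit the networks of Theorem 3. Then prevalence can be estimated consistently over the class if and only if $\rho^n\log N/N\to\infty$. For a small fixed $\Delta$, the survey size needed for error at most $\Delta$ with probability $0.9$, as $N\to\infty$, is of order
$$\frac N{\log N}\,\log\frac1\Delta .$$
The ordered family sizes of one wave attain this order, and the full record cannot improve it.

## 4. Example: Barabási–Albert networks

We use the form of the Barabási–Albert model given in [15]. Start with one node carrying a loop. For $t=2,\dots,mN$, join node $t$ to an earlier node chosen with probability proportional to its current degree. The initial loop counts once in these probabilities. Finally, merge consecutive blocks of $m$ nodes to obtain $N$ vertices.

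**Theorem 4.** Let Assumption 1 hold, and fix $m\ge c+1$. In the Barabási–Albert network all degrees are at least $m$, and $\mathbb E\sum_vd_v^{3/2}=O(N)$. With high probability, Assumption 2.ii) holds for a fixed $\lambda<1$, and $Q_\ell\le(\log N)^6$ for all $\ell\le(\log N)^2$.

Suppose also that $\xi\ge1$, $\rho^n=o(N)$ and $\rho^n\log N/N\to\infty$. Then for small enough $\gamma$, and any types assigned before the survey, $\widehat N/N\to1$ and $\widehat p_i-N_i/N\to0$ in probability.

The simulation in [1] takes $m=5$, and $\xi=1,2,3$ with probabilities $0.18,0.18,0.64$, so that $c=3$ and $\rho=2.46$. Its types come from an epidemic stopped at a target prevalence. Theorem 4 applies to these parameters for every transmission probability, number of initial cases and stopping rule. The proof needs no analysis of the epidemic.

## 5. Conclusions

Under Assumptions 1–3, the average composition of families estimates a degree-weighted prevalence. The slow decline of family sizes within one wave determines the unweighted prevalence and the population size once the survey is of larger order than $N/\log N$. Below that scale, no use of the referral record gives consistency over the whole class of networks.

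The results are asymptotic. The weights $w_j$ are large and oscillating, and we make no claim about accuracy at the value $N=10^4$ simulated in [1]. The assumptions exclude networks with a positive density of triangles, and sparse Erdős–Rényi networks, which have vertices of degree at most $c$. They also exclude overlapping waves and recruitment effort that depends on type or degree. We do not know whether the same threshold holds in those settings.

## Appendix A. Proofs of the lemmas and theorems

### A.1. Proof of Lemma 1

Let $S$ be the orthogonal projection that averages over the half-edges at each vertex. The matrix $A$ is the identity on the range of $S$. It preserves the orthogonal complement, where its norm is at most $1/c\le1/2$. On the range of $S$, the operator $SJ$ is the simple random walk.

Take a unit vector $f$ orthogonal to the constants, and let $w=f-Sf$. Then $\|Af\|^2\le1-\frac34\|w\|^2$ and $\|SJAf\|\le\lambda+\|w\|$. Hence
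$$\|AJAf\|^2\le\min\Bigl\{1-\tfrac34\|w\|^2,\ \tfrac14+\tfrac34(\lambda+\|w\|)^2\Bigr\},$$
which is bounded away from $1$. Since $P^2=(AJA)J$, there is $\theta=\theta(\lambda)<1$ with
$$\|P^t-\Pi\|\le\theta^{t-1}. \tag{3}$$

By definition, $Q_\ell=\operatorname{tr}(SJP^{\ell-1})$. Entrywise we have $A^2\le c^{-1}I+A$ and $A^2\le2S$. For $t\ge2$ it follows that
$$\begin{aligned}
\|P^t\|_F^2&=\operatorname{tr}\bigl(P^{t-1}A^2(JA)^{t-1}\bigr)\\
&\le c^{-1}\|P^{t-1}\|_F^2+\operatorname{tr}(A^2JP^{2t-3})\le c^{-1}\|P^{t-1}\|_F^2+2Q_{2t-2}.
\end{aligned}$$
Also $\|P\|_F^2\le D/c$. Thus $H_t\le Dc^{-t}+N^{o(1)}$ for $t\le t_1=\lceil\log_cN\rceil$. By (3), $H_t\le N^{o(1)}\theta^{2(t-t_1)}$ for $t\ge t_1$.

Let $t_2=\lceil\frac12(\log_cN+\log_\rho N)\rceil$. Since $\rho<c$, we have $\rho^{t_2}\le N^{1-\delta}$, and $H_t\le N^{-\delta}$ for $t\ge t_2$. Treating $t\le t_2$ and $t>t_2$ separately gives the first inequality.

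For the second, the terms with $\ell\le2t_2$ contribute at most $\rho^{t_2}N^{o(1)}$. For $\ell>2t_2$, the Cauchy–Schwarz inequality gives
$$Q_\ell=1+\operatorname{tr}\bigl(SJ(P^{t_2}-\Pi)(P^{\ell-1-t_2}-\Pi)\bigr)\le1+\sqrt{H_{t_2}H_{\ell-1-t_2}}\le2 .\qquad\blacksquare$$

### A.2. Proof of Lemma 2

The seed's entry half-edge has density at most $D/N\le B$ with respect to the uniform law on all half-edges. We may therefore take it to be uniform, at the cost of a factor $B$.

*Part i).* Say that a particle of generation $a$ *clashes* if it shares its vertex with another particle of generation at most $a$. Let $\rho^ap_a$ be the expected number of such particles. Every ghost clashes or has an ancestor that clashes, and a clash is determined by the generations up to its own. So generation $t$ contains on average at most $\rho^t\sum_{a\le t}p_a$ ghosts.

Condition on the family tree. The positions along the tree path between two particles at distance $\ell$ form a stationary non-backtracking walk. Indeed, a given path has probability $D^{-1}\prod(d_u-1)^{-1}$, the product being over its interior visits. This remains true where the path turns at a common ancestor, because the two exits there are a uniform pair of distinct half-edges. Hence both particles are at $v$ with probability $d_vq_\ell(v)/D$.

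Let the first particle be in generation $a$. Let the second be in generation at most $a$, and $j$ generations below their last common ancestor. Then $j\le\ell/2$ and $\ell\le2a$. For given $j$ and $\ell$, the expected number of such pairs is at most $C\rho^{a+j}$. The expected number of particles of generation $a$ at $v$ is $\rho^ad_v/D$. Hölder's inequality and Lemma 1 now give
$$p_a\le\sum_v\frac{d_v}D\min\Bigl\{1,\,C\sum_{\ell\le2a}\rho^{\ell/2}q_\ell(v)\Bigr\}\le C\Bigl(\frac{\rho^a}N+N^{-\delta}\Bigr)^{\beta/(1+\beta)} .$$
Summing over $a\le n+1$ and using Assumption 3 proves i).

*Part ii).* Put $X_0=\mu_0$ and $X_a=\mu_a-\rho\mu_{a-1}P$. For $a\ge1$ these are martingale differences, and
$$\mu_{n_0}=\sum_{a=0}^{n_0}\rho^{n_0-a}X_aP^{n_0-a}.$$
Different parents reproduce independently, each has at most $c$ children, and $\mathbb E\mu_a(h)=\rho^a/D$. Thus $\mathbb E\|X_a\Gamma\|^2\le c\rho^a\|\Gamma\|_F^2/D$ for every fixed matrix $\Gamma$. For $1\le j\le k$, orthogonality and Lemma 1 yield
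$$\mathbb E\bigl\|\rho^j\mu_{n_0}(P^j-\Pi)\bigr\|^2\le\frac{c\rho^{n_0+j}}D\sum_{t=j}^{n_0+j}\rho^tH_t\le CN\rho^{j-k}\bigl[(\rho/c)^j+N^{-\delta}\bigr]\le N^{1-\delta}.$$
The last step uses $\rho^{j-k}(\rho/c)^j\le\max\{1/\rho,\rho/c\}^k$. Every entry of $\rho^j\mu_{n_0}\Pi$ equals $\varepsilon\rho^{j-k}$. Summing over $j$ and applying Markov's inequality proves ii) with a smaller $\delta$. $\blacksquare$

### A.3. Proof of Theorem 1

*Step 1: the size of $\varepsilon$.* By the Kesten–Stigum theorem, $Z_t/\rho^t$ converges almost surely to a limit that is positive on survival. By Lemma 2, $r=Z_n+o_{\mathbb P}(\rho^n)$. Since $n_0\to\infty$, the assertions about $r$ and $\varepsilon$ follow.

Let $\mathcal G$ be the history of the free process, including deletions, up to the formation of generation $n_0$. Let $V_0$ consist of the vertices that are outside waves $0,\dots,n_0$, have degree at most $N^{\beta/8}$, and satisfy (1) at all their half-edges. The early waves contain $O_{\mathbb P}(N\rho^{-k})$ vertices. So Lemma 2 and Markov's inequality show that, on $\{r>0\}$ and outside an event of probability $o(1)$,
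$$\begin{gathered}
N-|V_0|\le N^{1-\delta},\qquad (\log N)^{-2}\le\varepsilon=o(1),\\
\mathbb E(\text{size of wave }n+1\mid\mathcal G)\ge\varepsilon D-N\varepsilon^{1+\beta/4}.
\end{gathered}\tag{4}$$
From now on we condition on a history $\mathcal G$ satisfying (4).

*Step 2: arrival times.* Generate the remaining $k$ rounds from independent marks $(\xi_u,\sigma_u,\omega_u)$, one for each vertex $u$. Here $\sigma_u$ is a uniform ordering of the half-edges at $u$, and $\omega_u$ is uniform on $(0,1)$. If $u$ is in wave $t$, it acts at time $t+\omega_u$ and uses the first $\xi_u$ non-entry half-edges in $\sigma_u$. Call the first $c+1$ half-edges in $\sigma_u$ *open*. Only open half-edges can send coupons.

We use the cavity construction and backward exploration familiar from epidemic models [16, 17]. Fix $v\in V_0$, and run the survey with $v$ refusing every coupon. For each half-edge $h$ at $v$, let $\tau_h$ be the time at which a coupon arrives on $h$ in this modified survey. Put $\tau_h=\infty$ if none arrives before time $n+1$. The two surveys agree until the first arrival, so in the real survey $v$ is recruited at time $\min_h\tau_h$ if this is finite, and otherwise not before time $n+1$.

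Let $a_h=\mathbb P(\tau_h\le n)$ and $\varepsilon_h=\mathbb P(n<\tau_h<\infty)$. The mark $\omega_u$ affects neither the wave of $u$ nor the half-edges that $u$ uses. Therefore
$$\mathbb P(\tau_h>n+s)=1-a_h-s\varepsilon_h,\qquad0\le s\le1 .$$
By induction on $j$, wave $n_0+j-1$ sends a coupon arriving on $h$ with probability at most $\rho^j(\mu_{n_0}P^j)(h)$. Hence (1) gives
$$a_h\le C\varepsilon,\qquad\varepsilon_h\le\varepsilon+N^{-\delta}. \tag{5}$$
Define
$$f_i(s)=\sum_{v\in V_0:\,y_v=i}\Bigl[\prod_{h\text{ at }v}(1-a_h)-\prod_{h\text{ at }v}(1-a_h-s\varepsilon_h)\Bigr].$$

*Step 3: approximate independence.* Consider self-avoiding paths $u_0=v,u_1,\dots,u_j$, with $1\le j\le k$, that start with $h$. Require that, for each $1\le i<j$, the half-edge of the path pointing from $u_i$ to $u_{i-1}$ is open. Let $\mathcal E_h$ be the set of endpoints of these paths. A breadth-first search finds $\mathcal E_h$ while reading only the marks of its members.

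These marks determine $\tau_h$. To see this, induct on $t\ge n_0$. They determine the recruitment history through wave $t$ of every vertex that has an open path to $h$, avoiding $v$, of length at most $n+1-t$. For $t=n_0$ that history is given by $\mathcal G$. At each later step it depends only on the marks of neighbours and on the histories of those neighbours with an open half-edge towards the vertex.

Run the searches for the half-edges at $v$ in turn. Whenever a search requests a mark read by an earlier search, give it an independent copy. The outputs are then independent, with the laws of the $\tau_h$. They equal the $\tau_h$ if the sets $\mathcal E_h$ are disjoint. So the joint law of the $\tau_h$ is within total variation distance $\zeta_v$ of the product of its marginals, where $\zeta_v$ is the probability that two of these sets meet.

If two sets meet, cut the two paths at the first vertex $w\ne v$ of one that lies on the other. This gives a cycle through $v$ of length $\ell\le2k$, on which every vertex other than $v$ and $w$ has a specified half-edge open. For a given cycle and $w$, the probability of this is $\prod_{u\ne v,w}(c+1)/d_u$. The same cycle contributes at least $\prod_u1/d_u$ to $q_\ell(v)$. Thus
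$$\zeta_v\le d_v\,(\max_ud_u)\sum_{\ell\le2k}\ell(c+1)^\ell q_\ell(v).$$
Now $d_v\le N^{\beta/8}$, $(c+1)^{2k}\le N^{\beta/8}$ and $\max_ud_u\le BN^{1-\beta/2}$. It follows that $\sum_{v\in V_0}\zeta_v\le N^{1-\beta/4+o(1)}$.

Let $\widetilde F_i(s)$ count the vertices of type $i$ recruited during $(n,n+s]$. Together with (4), we have shown that
$$\sup_{0\le s\le1}|\mathbb E\widetilde F_i(s)-f_i(s)|\le N^{1-\delta}.$$

*Step 4: concentration.* Changing the mark of $u$ can affect only vertices reached from $u$ in at most $k$ open steps, under the old or the new marks. There are at most $C(c+1)^k\le CN^{1/16}$ such vertices. McDiarmid's inequality gives
$$\mathbb P\bigl(|\widetilde F_i(s)-\mathbb E\widetilde F_i(s)|>N^{3/4}\bigr)\le2\exp(-N^{3/8}/C).$$
The function $\widetilde F_i$ is monotone and its mean is $cN$-Lipschitz. A union bound over a grid of mesh $1/N$ therefore makes the estimate uniform in $s$.

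Given wave $n$, the marks $\omega_u$ of its members are independent and uniform. Families have at most $c$ members, so the Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup_s|F_i(s)-\widetilde F_i(s)|=O_{\mathbb P}(\sqrt N)$. This proves i).

*Step 5: the polynomials away from $[0,1]$.* On the disc in ii), we have $|s\varepsilon_h-b_h|\le b_h$, where $b_h=0.9\,\varepsilon_h/\varepsilon$. By (4) and (5), $a_h+b_h\le1$. Hence
$$|1-a_h-s\varepsilon_h|\le(1-a_h-b_h)+b_h\le1,$$
which proves ii).

For iii), let sums over $h$ range over the half-edges at vertices of $V_0$. The sum $\sum_h\varepsilon_h$ is at least the expected number of members of $V_0$ in wave $n+1$. By (4) it is at least $\varepsilon D-2N\varepsilon^{1+\beta/4}$. Combined with the upper bound in (5), this gives
$$\sum_h|\varepsilon_h-\varepsilon|\le CN\varepsilon^{1+\beta/4}.$$

Put $x=\varepsilon T\le5/4$. All the factors that occur below lie in $[-1,1]$. So replacing every $\varepsilon_h$ by $\varepsilon$ changes $f_i(T)$ by at most $CNx\varepsilon^{\beta/4}$.

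The term belonging to $v$ is now $\prod_h(1-a_h)-\prod_h(1-a_h-x)$. Both this expression and each of its partial derivatives in the $a_h$ have absolute value at most $d_vx$. Replacing every $a_h$ by zero therefore changes it by at most
$$d_vx\min\{2,C\varepsilon d_v\}\le Cx\varepsilon^\beta d_v^{1+\beta}.$$
These errors sum to at most $CNx\varepsilon^\beta$. Finally, the vertices outside $V_0$ contribute at most $2N^{1-\delta}\le Nx\varepsilon$ to $N\Phi_i(x)$. This proves iii). $\blacksquare$

### A.4. Proof of Lemma 3

The first factor of $w_j$ and the ratios $|z_0-z_i|/(z_0+z_i)$ are at most $1$, and $z_i+z_j\le4$. Hence
$$\sum_j|w_j|\le\sum_{j=1}^L\frac{(4L)^{L-1}}{(j-1)!\,(L-j)!}=\frac{(8L)^{L-1}}{(L-1)!}\le(8e)^L\le22^L .$$

Since $3z_0\ge1/(2R)$, the map $z\mapsto1/(z+3z_0)$ sends the half-plane $\operatorname{Re}z\ge0$ into the disc $|s-R|\le R$. So $\varphi(z)=f(1/(z+3z_0))$ is bounded by $1$ on that half-plane, with $\varphi(z_0)=f(T)$ and $\varphi(z_j)=f(s_j)$.

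Let $b(z)=\prod_{j=1}^L(z-z_j)/(z+z_j)$, which has modulus $1$ on the imaginary axis. The residue theorem gives
$$f(T)-\sum_jw_jf(s_j)=\frac{b(z_0)}{2\pi i}\int_{i\infty}^{-i\infty}\frac{\varphi(z)}{b(z)}\,\frac{2z_0}{z^2-z_0^2}\,dz .$$
The right side has modulus at most $|b(z_0)|$, because $\int_{\mathbb R}2z_0(y^2+z_0^2)^{-1}dy=2\pi$. Finally, $|b(z_0)|\le(1-2/(9T))^L\le e^{-L/(5T)}$. $\blacksquare$

### A.5. Proof of Theorem 2 and the corollaries

Work on the event where the conclusions of Theorem 1 and (4) hold. Take $\gamma_0=\delta/4$, with $\delta$ from Theorem 1.i). Then $22^LN^{-\delta}$ is at most a negative power of $N$. Theorem 1 and Lemma 3, with $R=0.9/\varepsilon$, give
$$\bigl|\widehat F_i(T)/N-\Phi_i(\varepsilon T)\bigr|\le2e^{-L/(5T)}+CT\varepsilon^{1+\beta/4},\qquad1\le T\le\frac5{4\varepsilon}. \tag{6}$$
Put $\Lambda=\varepsilon L$. Since $\varepsilon\sim\rho r/D$ and $\log r\sim\log N$, we may assume that $\Lambda\ge\gamma r\log N/(BN)\ge\gamma K_0/B$.

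Let $1\le T\le1/\varepsilon$, and write $x=\varepsilon T$ and $\eta=\eta(T)\le1/4$. Every positive power of $\varepsilon$ is $o(\eta^2)$, uniformly in such $T$. For $T\le T'\le5T/4$,
$$e^{-L/(5T')}\le\frac{10T'}L\,e^{-L/(10T')}\le\frac{800\,x\eta^2}\Lambda .$$
So if $K_0$ is large enough, (6) implies
$$\sum_i\bigl|\widehat F_i(T')/N-\Phi_i(\varepsilon T')\bigr|\le\frac{x\eta^2}{10}\qquad\text{for }T'\in\{T,(1+\eta)T\}. \tag{7}$$

Let $\Phi=\sum_i\Phi_i$ and $\bar d=D/N\le B$. On $[0,1]$, the function $\Phi$ is increasing and concave, with
$$x\le\Phi(x)\le\bar dx,\qquad \Phi(1)=1,\qquad\Phi'(x)\ge\bar d-Bx^\beta .$$
Since all degrees are at least $3$, we also have $|1-\Phi(x)|\le|1-x|^3$ on $[0,2]$.

We first show that the rule stops by $1/\varepsilon$. Take $T=\lfloor1/\varepsilon\rfloor$, which is at most $L$. By (7), the left side of (2) is at most $N(1+\eta^3+\eta^2/10)$. The right side is at least $N(1+\eta^2)(1-\varepsilon^3-\eta^2/10)$, which is larger. Hence $\widehat T\le1/\varepsilon$.

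Next we show that it does not stop too early. Take $T=\widehat T$ and $x'=(1+\eta)x$. If $x'>1$, then $x\ge4/5$ and $1-\Phi(x)\le\eta$. If $x'\le1$, then (2), (7) and $x\le\Phi(x)$ give
$$\Phi(x')-\Phi(x)\le\tfrac54\eta^2\Phi(x).$$
By concavity, $\Phi'(x')\le\frac54\eta\bar d\le\bar d/2$, which forces $x'\ge B^{-1/\beta}$. Concavity also gives $1-\Phi(x')\le\Phi'(x')$, so $1-\Phi(x)\le C\eta$.

In both cases $x$ is bounded away from zero, so $\widehat T=x/\varepsilon\to\infty$. Also $L/\widehat T\ge\Lambda$. Therefore $\eta\le e^{-\Lambda/25}+o(1)$. Since $0\le N_i/N-\Phi_i(x)\le1-\Phi(x)\le C\eta$, the bound for $\widehat N_i$ follows from (7). Increasing $K_0$ makes $\widehat N\ge N/2$, and the bound for $\widehat p_i$ follows. The last assertion of the theorem follows because $\rho^n/r$ is bounded in probability on $\{r>0\}$. $\blacksquare$

*Proof of Corollary 1.* A family $\boldsymbol Y_j$ is reported by $|\boldsymbol Y_j|$ individuals. So, given the survey, $\boldsymbol U(s)$ has mean $\boldsymbol F(s)/|\boldsymbol F(1)|$, and each coordinate has variance at most $1/M$. Theorem 1 at $T=1$ gives
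$$F_i(1)=N\Phi_i(\varepsilon)+o_{\mathbb P}(\varepsilon N)=\varepsilon\sum_{v:\,y_v=i}d_v+o_{\mathbb P}(\varepsilon N).\qquad\blacksquare$$

*Proof of Corollary 2.* Apply Hoeffding's inequality for sampling without replacement, with a union bound over the ranks. With high probability, $|\boldsymbol F(1)|\boldsymbol U$ is uniformly within $N^{1-\nu/3}$ of $\boldsymbol F$. It therefore satisfies Theorem 1.i) with a smaller exponent, and the proof of Theorem 2 applies to it. Multiplying the curve by a positive constant changes neither $\widehat T$ nor $\widehat p_i$. $\blacksquare$

### A.6. Proof of Theorem 3

We first record a way to verify Assumption 2.iii). A *closed trail* is a directed closed walk with a marked first edge and no repeated edge. Give it the weight $\prod(d_u-1)^{-1}$, with one factor for each vertex visit around the trail. Let $\mathcal T_j$ be the total weight of the closed trails of length $j$.

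**Lemma 4.** $Q_\ell\le3\ell\sum_{j\le\ell}\mathcal T_j$.

*Proof.* Walks without a repeated edge contribute at most $\mathcal T_\ell$ to $Q_\ell$. For the others, increase the initial mass of each directed edge from $1/d_v$ to $1$. This makes the walk stationary. Suppose that the first repeated edge is traversed at steps $i<i'$.

If the two directions agree, steps $i,\dots,i'-1$ form a closed trail, and the segment from $i$ to $i'$ has mass equal to its weight. If they differ, steps $i+1,\dots,i'-1$ form a closed trail based at some vertex $u$. The segment then has one extra factor $(d_u-1)^{-1}$, and there are at most $d_u-1$ choices for step $i$. Summing over $i$ and the two cases gives at most $2\ell\sum_{j\le\ell}\mathcal T_j$. $\blacksquare$

*Step 1: the network.* Let $d_0=2c$, and let $\pi_j$ be the probability distribution on $j\ge1$ proportional to $j^{-3}$. Give the vertices independent degrees, equal to $d_0j$ with probability $\pi_j$, and pair the half-edges uniformly at random. By the law of large numbers, Assumption 2.i) holds with high probability for $\beta=1/2$.

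Splitting each vertex into vertices of degree $d_0$ gives the $d_0$-regular configuration model. By Friedman's theorem [18], proved for this model in [19], the nontrivial eigenvalues of its simple random walk have modulus at most $2\sqrt{d_0-1}/d_0+o_{\mathbb P}(1)$. Merging vertices restricts the quadratic form to a subspace, so Assumption 2.ii) follows.

For iii), reveal the pairing along a walk started from a half-edge at $v$. A newly revealed $j$th edge returns to $v$ with probability at most $(d_v-1)/(D-2j+1)$. Thus $\mathbb E\mathcal T_j\le2$ for $j\le(\log N)^2$, and Lemma 4 applies.

*Step 2: the types.* As in lower bounds for population recovery [20], we use an analytic function that is very small on a disc tangent to the unit circle. For $a\ge1$ let
$$\psi(z)=(1-z)^6\exp\Bigl(-\frac a{1-z}\Bigr)=\sum_{j\ge0}\psi_jz^j .$$
On the open unit disc, $\operatorname{Re}(1-z)^{-1}\ge1/2$. So $\psi$ and its first three derivatives are bounded there, uniformly in $a$. Cauchy's estimates give $|\psi_j|\le Cj^{-3}$ for $j\ge1$. Letting $z\uparrow1$ gives $\sum_{j\ge1}\psi_j=-e^{-a}$.

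Choose $\theta>0$, depending only on $\alpha$, so that $\nu_j=-\theta\psi_j$ satisfies $|\nu_j|\le\alpha\pi_j/4$. Under $y^\pm$, let the pairs $(d_v,y_v)$ be independent, with
$$\mathbb P(d_v=d_0j,\,y_v=1)=\tfrac12\pi_j\pm\nu_j,\qquad\mathbb P(d_v=d_0j,\,y_v=2)=\tfrac12\pi_j\mp\nu_j .$$
The network has the same law in both models, and $N_1/N\to\frac12\pm\Delta$ with $\Delta=\theta e^{-a}$.

*Step 3: reduction to independent data.* Give the vertices marks as in A.3. Following [21], give the half-edges independent labels, here uniform on $(0,1)$. When a coupon leaves along an unpaired half-edge, pair it with the other unpaired half-edge of smallest label. The labels of the remaining half-edges stay exchangeable, so this generates the survey on the random network. Every recruit enters through its half-edge of smallest label.

Let $p=C_1K/\log N$. With high probability, at least $pN$ labels are below $p$. Each coupon uses at most two labels, and the expected number of coupons is at most $C\rho^n$. So we can choose $C_1$, independent of $K$, such that with probability at least $1-\alpha/2-o(1)$ only labels below $p$ are selected as partners.

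For a vertex other than the seed, *designate* the first $c$ half-edges in $\sigma_v$ other than the one of smallest label. The *summary* of the vertex is empty if it has no label below $p$. Otherwise the summary consists of:

- its type and its smallest label;
- for each designated half-edge, its label if below $p$, or else the fact that it exceeds $p$;
- the unordered set of its remaining labels below $p$.

The summary of the seed consists of its degree, type, entry half-edge, ordering and labels. As long as only labels below $p$ are selected, the full record is a function of the summaries and the marks $(\xi_v,\omega_v)$. Given the identity of the seed, the summaries are independent. Those of the seed can be coupled under $y^+$ and $y^-$ except with probability $2\sum_j|\nu_j|\le\alpha/2$. It remains to show that the two laws of any other summary are within total variation distance $o(1/N)$.

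*Step 4: comparing summaries.* The *pattern* of a nonempty summary consists of the type, the set of designated half-edges with labels below $p$, and the number $t$ of remaining labels below $p$. Let that set have size $b$. Given the pattern, the law of the label values does not depend on the degree. Given degree $d$ and the type, the pattern has probability
$$\frac d{1+b+t}\binom{d-1-c}tp^{1+b+t}(1-p)^{d-1-b-t}=\frac{p^{1+b}(1-p)^{c-b}}{1+b+t}\,[z^t]\,d\,w^{d-1-c},$$
where $w=1-p+pz$ and $[z^t]$ extracts a coefficient. Put $\Psi(w)=\psi(w^{d_0})$. The two probabilities of a pattern then differ by at most $2\theta\,|[z^t]\,w^{-c}\Psi'(w)|$.

For $|z|<1$ we have $1-2p<|w|<1$, and
$$\operatorname{Re}\frac1{1-w^{d_0}}=\frac1{d_0}\sum_{\zeta^{d_0}=1}\operatorname{Re}\frac1{1-\zeta w}\ge\frac1{d_0}\operatorname{Re}\frac1{p(1-z)}\ge\frac1{2d_0p}.$$
Choose $a=8d_0C_1K$. Then $|w^{-c}\Psi'(w)|=O(N^{-4})$, and Cauchy's estimate gives the same bound for every coefficient.

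There are $O(N)$ patterns with $t\le N$. The patterns with $t>N$ have total probability at most $\mathbb P(d_v>N)=O(N^{-2})$. So the distance between the two laws of a summary is $O(N^{-2})$, which proves ii). The choice of $a$ gives $\Delta\ge e^{-CK}$.

Finally, an estimate with error below $\Delta/2$ distinguishes $y^+$ from $y^-$, outside an event of probability $o(1)$. By ii), it fails with probability at least $(1-\alpha)/2-o(1)$ under one of the two models. Averaging over the typed networks that satisfy Assumption 2 gives the deterministic sequence. $\blacksquare$

### A.7. Proof of Theorem 4

Call one plus the number of nodes attached to a node its *weight*. Just before node $t$ arrives, the weights sum to $2t-3$.

*Degrees.* Every degree is at least $m$. If $W$ is the weight of node $j$, then step $t>j$ multiplies $\mathbb E[W(W+1)]$ by $1+2/(2t-3)$. The final weight therefore satisfies $\mathbb EW^2\le CN/j$, and so $\mathbb EW^{3/2}\le C(N/j)^{3/4}$. Summing over $j$ gives $\mathbb E\sum_vd_v^{3/2}=O(N)$.

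*Short cycles.* The probability of a history is proportional to $\prod_j(W_j-1)!$, where the $W_j$ are the final weights. Condition on all attachments except that of node $t$. That node then chooses an earlier node with probability proportional to the final weight computed without edge $t$. These weights sum to at least $2t-3$. Let $d_u^-$ be the degree of vertex $u$ with the receiving half of edge $t$ removed. Edge $t$ ends at $u$ with conditional probability at most $d_u^-/(2t-3)$.

Consider a closed trail of length $j$ that begins by crossing edge $t$ towards node $t$. It continues with $j-1$ non-backtracking steps along other edges, and ends at some vertex $u$. Since $d^-\le d$, the weight of this continuation is at most the corresponding product computed with $d^-$. These products sum to at most $1$ over all continuations. The last visit contributes the factor $1/(d_u-1)=1/d_u^-$. So the expected total weight of such trails is at most $1/(2t-3)$.

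Reversal accounts for the other direction of edge $t$, and trails starting with the initial loop contribute at most $2$. Hence $\mathbb E\mathcal T_j=O(\log N)$ uniformly in $j$. Lemma 4 and Markov's inequality give the bound on $Q_\ell$.

*Spectrum.* By [15], for fixed $m\ge2$ the conductance of the network is, with high probability, bounded below by a positive constant. Cheeger's inequality then bounds the second eigenvalue away from $1$.

Suppose that the walk has an eigenvalue $-1+\kappa$, with an eigenfunction $f$ of unit norm under the stationary law. The Rayleigh quotient of $|f|$ is at least $1-\kappa$, so $|f|$ has variance $O(\kappa)$. Thus $f$ is within $O(\sqrt\kappa)$ of its sign. The sign is then a two-colouring in which a fraction $O(\sqrt\kappa)$ of the edges are monochromatic. It suffices to exclude such colourings for small $\kappa$.

Fix a colouring and a small $\chi>0$. As long as at most $\chi^2mN$ edges are monochromatic, the total weights of the two colours differ by at most $2\chi^2mN+1$. Each edge $t\ge\chi mN$ is then bichromatic with conditional probability at most $\frac12+\chi$. So the probability that at most $\chi^2mN$ edges are monochromatic is at most
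$$\sum_{j\le\chi^2mN}\binom{mN}j\Bigl(\frac12+\chi\Bigr)^{(1-2\chi)mN}\le2^{-mN/2}$$
for small enough $\chi$. Since $m\ge3$, a union bound over the $2^N$ colourings proves Assumption 2.ii).

*Consistency.* Theorem 2 holds along every sequence of typed networks satisfying given bounds in Assumption 2, so it holds uniformly over them. Its constant $\gamma_0$ does not depend on $B$. Apply it conditionally on the network and the types, on the event that $\sum_vd_v^{3/2}\le BN$ and the two bounds just proved hold. This event has probability at least $1-C/B-o(1)$. Letting $B\to\infty$ completes the proof. $\blacksquare$
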